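# Generative Principal Component Analysis Without Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the estimation of a leading eigenvector in the range of an $L$-Lipschitz generative model whose inputs lie in a $k$-dimensional ball of radius $r$. Liu, Liu, Ghosh, Han and Scarlett proved that a projected power method attains a near-optimal statistical rate. Their theorem requires a starting vector correlated with the signal, and a ratio $\gamma$ of the two leading eigenvalues below $1/2$. We remove both conditions for Gaussian PCA and phase retrieval, using $m=O(k\log(Lr))$ samples, and we determine how many projections this costs. For an arbitrary covariance matrix, $(Lr)^{(\gamma+o(1))k}$ projections suffice. For a spike of strength $\beta$ in dimension $n$, the exponent improves to $(1-\beta\sqrt{m/n})_+^2/(1+\beta)$. For phase retrieval, $(Lr)^{(1+o(1))k/(2\log(m/(k\log Lr)))}$ projections suffice, which is $e^{O(k)}$ under polynomial scalings. We provide algorithm-independent lower bounds matching all three exponents, including their leading constants.

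## I. Introduction

Principal component analysis (PCA) estimates the leading eigenvector $\bar x$ of a matrix $\bar V\in\mathbb R^{n\times n}$ from a noisy version $V$ built from $m$ samples. When $m\ll n$, prior information on $\bar x$ is needed, and sparsity is the classical choice. Following the use of generative priors in compressed sensing [1], Liu et al. [2] assumed instead that $\bar x$ lies in the range of an $L$-Lipschitz map $G:B_2^k(r)\to\mathcal S^{n-1}$. They analyzed the projected power method (PPower),
$$w^{(t+1)}=\mathcal P_G(Vw^{(t)}),$$
where $\mathcal P_G$ is the projection onto $\mathrm{Range}(G)$.

Let $\bar\gamma=\bar\lambda_2/\bar\lambda_1$ be the ratio of the two largest eigenvalues of $\bar V$. Their main theorem [2, Theorem 2] gives linear convergence to an error $O(\sqrt{k\log(nLr)/m})$, provided that $m\gtrsim k\log(nLr)$ and that some iterate satisfies
$$\langle w^{(t_0)},\bar x\rangle\ge 2\bar\gamma+\nu \tag{1}$$
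for a constant $\nu>0$. Condition (1) cannot hold if $\bar\gamma\ge1/2$. Even for $\bar\gamma=0$, a random vector has correlation only of order $n^{-1/2}$ with $\bar x$, and finding a good initialization was left open in [2]. Restarting from every point of a net of the range takes $(CLr)^k$ starts.

In this paper, we prove a convergence theorem without hypothesis (1), and show that it uses the smallest possible number of projections, to leading order in the exponent.

### A. Related Work

**Eigenvalue problems with generative priors.** PPower has been applied to misspecified phase retrieval [3], and extended to generalized eigenvalue problems [4]. Both guarantees again assume a correlated iterate. Global guarantees are known for networks with random weights [5], [6], [7], but they do not cover a general Lipschitz model.

**Sparse and structured PCA.** The truncated power method converges locally [8]. Kumar et al. [9] made it global for general covariances, by restarting from all coordinate vectors and keeping the run with the largest objective. Their sample size is quadratic in the sparsity. Wang et al. [10] give local convergence and an initialization for unions of subspaces spanned by subsets of a basis. These initializations rely on structure that $\mathrm{Range}(G)$ need not have.

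Closest to our initialization is the sample-and-project method of Asteris et al. [11]. It projects random vectors from a low-dimensional principal subspace, in order to solve a low-rank approximation of the problem. We also sample and project, but in a regime where every subspace of bounded dimension computed from the data alone is uninformative.

**Techniques.** Our local routine uses lazy projections, as in dual averaging [12]. Initializing phase retrieval from the largest measurements appears in [13]. The gain in Theorem 2 reflects the bias of non-outlier eigenvectors toward a weak spike, described in [14]. The lower bound uses a standard inradius estimate for random polytopes (cf. [15]) and the Gaussian linearization used in [16].

### B. Contributions

Write $D=k\log(Lr)$, so that a search over a net costs about $e^D$ projections. Our contributions are as follows.

- We give an algorithm that takes no initial vector and allows any $\bar\gamma<1$. It converges linearly to the rate $\sqrt{k\log(Lr\sqrt{m/k})/m}$ once $m\gtrsim D$.
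- For the spiked covariance model, we obtain a smaller exponent when $m$ is proportional to $n$. For $m=o(n)$, we show that PPower itself meets (1) with the optimal exponent when restarted uniformly at random.
- We prove matching lower bounds for all algorithms that access $G$ through evaluations and projections.

Suppose that $Lr\to\infty$ and $D\gg\log n$. The table gives, up to a factor $1+o(1)$, the logarithm of the worst-case number of calls needed to reach a small constant error. The full statistical rate costs $O(\log m)$ further calls.

| Model | Sample size | Log of number of calls |
|---|---|---|
| Gaussian, any covariance with $\lambda_2/\lambda_1\le\gamma$ | $D\ll m\ll n$ | $\gamma D$ |
| Spiked covariance of strength $\beta$ | $D\ll m$, $m/n\to a^2<\beta^{-2}$ | $\frac{(1-\beta a)^2}{1+\beta}D$ |
| Phase retrieval | $D\ll m\ll n/\log^2n$ | $\frac{D}{2\log(m/D)}$ |

### C. Notation

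We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and $\mathrm{dist}(w,\bar x)=\min_\pm\|w\pm\bar x\|$. Positive constants $c,C$ may change between lines and depend only on their subscripts. We have not optimized them.

## II. Problem Setup

We work in the following setting.

- The symmetric matrix $V=\bar V+E$ is observed, and $\bar V$ is positive semidefinite (PSD). Its unit leading eigenvector $\bar x$ belongs to $\mathrm{Range}(G)$. A number $\Delta\in(0,1]$ with $\bar\gamma\le1-\Delta$ is known. We put $f(w)=w^TVw$.

- Let $\mathcal K=\mathrm{Range}(G)\cup(-\mathrm{Range}(G))$, and let $\mathcal P(q)$ maximize $\langle q,\cdot\rangle$ over $\mathcal K$. This is a nearest point of $\mathcal K$ to every positive multiple of $q$, and it costs two calls to $\mathcal P_G$. As in [2], projections are exact.

- For $\mu\in(0,1/2]$, let $T(\mu)=\lceil2560/(\mu^3\Delta)\rceil$. The routine $\mathrm{Lazy}(w,\lambda,\mu)$ starts from $p_0=w$ and computes
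$$v_t=\mathcal P(p_t),\qquad p_{t+1}=p_t+\frac{\mu}{20}\Big(\frac{Vv_t}{\lambda}-v_t\Big),\qquad 0\le t<T(\mu).$$
It returns $\mathcal P(\sum_tv_t)$. If $\lambda\le0$, it simply returns $w$.

**Algorithm 1.**

*Input:* $V$, $\Delta$, a level $\nu\in(0,1]$, and vectors $q_1,\dots,q_N$, called *probes*.

Set $T_1=T(1/2)$, $\mu_0=\nu\sqrt\Delta/(4T_1)$ and $T_0=T(\mu_0)$.

1. For each $j\le N$, let $w_j=\mathcal P(q_j)$. For $1\le i\le\lceil16T_0/\mu_0^2\rceil$, compute the candidate $\mathrm{Lazy}\big(w_j,\ i f(w_j)/(8T_0),\ \mu_0\big)$.
2. Let $w^{(0)}$ be a candidate with the largest value of $f$.
3. Iterate $w^{(t+1)}=\mathrm{Lazy}(w^{(t)},f(w^{(t)}),1/2)$.

Computing $w^{(t)}$ takes at most $C_{\nu,\Delta}N+Ct/\Delta$ projections. The following deterministic lemma, proved in Appendix A, reduces our task to finding one slightly correlated probe.

**Lemma 1.** *Suppose that $0<\sigma\le1/(8T_0)$ and*
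$$|u^TE(v-\bar x)|\le\bar\lambda_1\sigma(\|v-\bar x\|+\sigma)\quad\text{for all }u,v\in\mathcal K. \tag{2}$$
*If $\langle\mathcal P(q_j),\bar x\rangle\ge\nu$ for some $j$, then $\mathrm{dist}(w^{(t)},\bar x)\le2^{-t}+4T_1\sigma$ for all $t\ge0$.*

## III. Specialized Data Models and Examples

The first assumption is the property through which [2] verifies its noise condition in both of its examples. The second describes the samples from which we build probes.

**Assumption 1 (Perturbation).** $E$ is the average of $m$ independent, centered, symmetric matrices $E_i$. For some $K\ge1$, we have $\|u^TE_iv\|_{\psi_1}\le K\bar\lambda_1$ for all unit vectors $u,v$.

**Assumption 2 (Samples).** We observe $x_i=\xi_i\bar x+z_i$ for $i\le m$, possibly with labels $y_i$. The $z_i$ are orthogonal to $\bar x$, mutually independent, and independent of $(\xi_j,y_j)_{j\le m}$. They satisfy
$$\mathbb E e^{\langle u,z_i\rangle}\le e^{\|u\|^2/2}\quad\text{for all }u\in\mathbb R^n. \tag{3}$$

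The unit scale in (3) is only a normalization, since Algorithm 1 is unaffected by rescaling $V$ or the probes.

**Example 1 (Gaussian PCA).** Let $x_i\sim\mathcal N(0,\bar V)$ be independent, where $\bar\gamma\le\gamma$ for some $\gamma\in(0,1)$. Let $V=\frac1m\sum_ix_ix_i^T$ and $\Delta=1-\gamma$. Products of Gaussians are sub-exponential, so Assumption 1 holds with an absolute $K$. Rescale so that $\bar\lambda_1=1/\gamma$. Since $\bar x$ is an eigenvector and $\bar\lambda_2\le1$, Assumption 2 holds with $\xi_i\sim\mathcal N(0,1/\gamma)$. The *spiked covariance model* is the case $\bar V=I+\beta\bar x\bar x^T$, with $\gamma=1/(1+\beta)$.

**Example 2 (Phase retrieval).** Let $x_i\sim\mathcal N(0,I)$ be independent and $y_i=|\langle x_i,\bar x\rangle|$. Following [2], fix $1<l<l'$ and put $h(y)=y\mathbf 1\{l<y<l'\}$ and
$$V=\frac1m\sum_i\big(h(y_i)x_ix_i^T-\mathbb E[h(y_1)]I\big).$$
Then $\bar V=\mathbb E[h(y_1)(y_1^2-1)]\,\bar x\bar x^T$, so we may take $\Delta=1$. Both assumptions hold, with $\xi_i=\langle x_i,\bar x\rangle$ and with $K$ depending only on $l,l'$.

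## IV. Main Results

Given a batch $\mathcal I\subseteq\{1,\dots,m\}$ that depends only on the labels, we use the probes
$$q_j=\sum_{i\in\mathcal I}g_{ji}x_i,\qquad g_{ji}\sim\mathcal N(0,1)\text{ independent}. \tag{4}$$
Even the best probe may be almost orthogonal to $\bar x$. What matters is whether its signal component exceeds $\sqrt{2D}$, as the next lemma shows.

**Lemma 2.** *Let $\epsilon\in(0,1)$ and $Lr\ge C_\epsilon$. Let $\zeta\perp\bar x$ be a random vector satisfying (3). With probability at least $1-3e^{-\epsilon D/16}$, for all $t>0$,*
$$\langle\mathcal P(t\bar x+\zeta),\bar x\rangle\ge1-(1+\epsilon/8)\sqrt{2D}/t,$$
*and the same holds with $\mathcal P_G$ in place of $\mathcal P$.*

This leads to our main theorem. Appendix B proves the lemma, the theorem and its corollary.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$, $\kappa>0$ and $s\ge1$. Suppose that $Lr\ge C_\epsilon$ and $m\ge C_{\epsilon,\Delta,K}D$. Define the event*
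$$\mathcal A=\Big\{\sum_{i\in\mathcal I}\xi_i^2\ge\kappa|\mathcal I|\ge64D/\epsilon\Big\}.$$
*Run Algorithm 1 with $\nu=\epsilon/10$ and $N\ge C_\epsilon s\,e^{(1+\epsilon)D/\kappa}$ probes of the form (4). With probability at least $\mathbb P(\mathcal A)-e^{-s}-4e^{-\epsilon D/16}$, for all $t\ge0$,*
$$\mathrm{dist}(w^{(t)},\bar x)\le2^{-t}+\frac{CK}{\Delta}\sqrt{\frac{k\log(Lr\sqrt{m/k})}{m}}. \tag{5}$$

**Corollary 1.** *Under the same conditions on $Lr$ and $m$, (5) holds with probability at least $1-e^{-s}-5e^{-c_\epsilon D}$ in the following cases.*

*(i) In Example 1, with $\mathcal I=\{1,\dots,m\}$ and $N=\lceil C_\epsilon s\,(Lr)^{(1+3\epsilon)\gamma k}\rceil$.*

*(ii) In Example 2, with $\mathcal I=\{i:y_i^2\ge\frac{2}{1+\epsilon}\log\frac mD\}$ and $N=\big\lceil C_\epsilon s\exp\big(\frac{(1+3\epsilon)D}{2\log(m/D)}\big)\big\rceil$.*

The bound (5) does not involve $n$. For fixed $K$ and $\Delta$ and $m=n^{O(1)}$, its order is at most that of [2, Theorem 2].

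Consider the usual scaling $Lr=n^{\Theta(1)}$. In (i), the number of projections is polynomial in $n$ when $\gamma=O(1/k)$. In (ii), if $m\ge n^bD$ for any fixed $b>0$, then $N=e^{O(k)}$, whereas a net has $n^{\Theta(k)}$ points. Phase retrieval therefore needs only polynomially many projections when $k=O(\log n)$.

The remaining results are asymptotic, in the regime
$$n\to\infty,\qquad Lr\to\infty,\qquad D=o(m),\qquad m/n\to a^2\in[0,\infty). \tag{6}$$
For a fixed $\beta>0$ and with $a\ge0$, define
$$\chi=\frac{(1-\beta a)_+^2}{1+\beta}.$$
The next theorem is proved in Appendix C.

**Theorem 2.** *Consider the spiked covariance model under (6), with $\beta$ known, and fix $\epsilon>0$. There are a constant $\nu>0$ and $N=\lceil(Lr)^{(\chi+\epsilon)k}\rceil$ random probes, constructed from the samples without using $G$, for which (5) holds with probability $1-o(1)$.*

*If $a=0$, one may take $q_j=(V-I)u_j$ with $u_j$ independent and uniform on $\mathcal S^{n-1}$. In this case, $\langle\mathcal P_G(q_j),\bar x\rangle\ge\nu$ for some $j$ with probability $1-o(1)$.*

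In this model, [2] runs PPower on $V-I$, whose mean has eigenvalue ratio zero. The last assertion thus says that one of $N$ random restarts of PPower satisfies (1) at $t_0=1$. The exponent $\chi$ vanishes exactly at the threshold $\beta^2m=n$, beyond which ordinary PCA becomes informative (see [14]).

For the lower bound, an algorithm sees all samples and parameters, and may use randomness and unlimited computation. It accesses $G$ through at most $Q$ adaptive calls. A call either evaluates $G$, or returns an exact projection together with a latent preimage. The proof is in Appendix D.

**Theorem 3.** *Assume (6) and $\log n=o(D)$, and fix $\epsilon\in(0,1)$. Consider either*

*(i) the spiked covariance model with $\beta a<1$ and $Q\le e^{(1-\epsilon)\chi D}$; or*

*(ii) phase retrieval with $m\log^2n=o(n)$ and $Q\le\exp\big(\frac{(1-\epsilon)D}{2\log(m/D)}\big)$.*

*There is a distribution over $L$-Lipschitz models $G$, their projection oracles, and signals $\bar x\in\mathrm{Range}(G)$ with the following property. The unit vector $\hat v$ returned by any algorithm satisfies $|\langle\hat v,\bar x\rangle|\le2\sqrt{D/n}=o(1)$ with probability $1-o(1)$.*

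Taking $a=0$ and $\beta=1/\gamma-1$ shows that the exponent in Corollary 1(i) is optimal. In particular, for a fixed spike below the PCA threshold, polynomially many projections cannot produce an initialization for every Lipschitz model.

**Remark 1.** The hard models in Theorem 3 are Lipschitz maps and need not be small neural networks. When $m$ is proportional to $n$, we attain the exponent $\chi$ only for the spiked model. For other covariances, our upper bound remains $\gamma$.

## V. Conclusion

We have shown that generative PCA and phase retrieval retain their statistical rate without an initial vector, and we have identified the exponent of the number of projections required. The exponent for general covariances at proportional sample sizes, and the effect of inexact projections on it, remain open.

## Appendix A. Proof of Lemma 1 (Convergence from One Correlated Probe)

Rescale so that $\bar\lambda_1=1$, and let $M=I-\bar V$. Then
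$$M\bar x=0,\qquad\Delta(I-\bar x\bar x^T)\preceq M\preceq I.$$
We first analyze one call of the routine.

**Lemma 3.** *Assume (2). Let $w\in\mathcal K$ satisfy $\langle w,\bar x\rangle\ge\mu$, and let $\lambda>0$. Put $T=T(\mu)$ and $\varrho=T(2\sigma+|1/\lambda-1|)$. If $\varrho\le1/2$, then*
$$\|\mathrm{Lazy}(w,\lambda,\mu)-\bar x\|\le\frac\mu2(\|w-\bar x\|+\varrho)\le\mu.$$

*Proof.* Let $\eta=\mu/20$, $\rho=\|w-\bar x\|\le\sqrt2$, $e_t=v_t-\bar x$ and $h_t=\sum_{s<t}e_s$. Put $F=E/\lambda+(1/\lambda-1)\bar V$. Then $V/\lambda-I=F-M$, and hence
$$p_t=w-\eta Mh_t+\eta\sum_{s<t}Fv_s.$$
Since $1/\lambda\le2$, condition (2) gives $|v_s^TFe_t|\le\frac\varrho T(\|e_t\|+\frac\varrho T)$. The sum of these terms over $s<t$ is at most $\frac12\|e_t\|^2+\frac32\varrho^2$. Also $\langle p_t,e_t\rangle\ge0$, because $\bar x\in\mathcal K$. Therefore
$$\eta\,h_t^TMe_t\le\langle w,e_t\rangle+\frac\eta2\|e_t\|^2+\frac32\eta\varrho^2.$$

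Write $\bar v=\frac1T\sum_tv_t=\alpha\bar x+b$ with $b\perp\bar x$. We have
$$2\sum_th_t^TMe_t=h_T^TMh_T-\sum_te_t^TMe_t\ge\Delta T^2\|b\|^2-\sum_t\|e_t\|^2.$$
Averaging the previous inequality over $t$ and using $\eta\Delta T/2\ge64/\mu^2$, we obtain
$$\frac{64}{\mu^2}\|b\|^2\le\frac1T\sum_t\big(\langle w,e_t\rangle+\eta\|e_t\|^2\big)+\frac32\eta\varrho^2. \tag{7}$$

We use (7) twice. First, $\langle\bar x,e_t\rangle=-\|e_t\|^2/2$, so each summand is at most $\rho\|e_t\|-\|e_t\|^2/4\le\rho^2$. Hence
$$\|b\|\le\frac\mu8(\rho+\varrho)\le\frac\mu4.$$
Second, the left side of (7) is nonnegative and $\|e_t\|\le2$, so $\langle w,\bar v-\bar x\rangle\ge-5\eta=-\mu/4$. It follows that $(1-\alpha)\langle w,\bar x\rangle\le\mu/4+\|b\|\le\mu/2$, and thus $\alpha\ge1/2$.

The output is a nearest point of $\mathcal K$ to $\bar x+b/\alpha$. Its distance from $\bar x$ is at most $2\|b\|/\alpha\le4\|b\|$. ∎

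We now follow the steps of Algorithm 1. The hypothesis on $\sigma$ gives $\sigma\le\mu_0^3/20480$, so $6\sigma\le\mu_0^2$ and $\sigma\le1/(8T_1^2)$. Applying (2) to $v$ and $-v$ gives $|u^TEv|\le3\sigma$ on $\mathcal K\times\mathcal K$.

*Step 1.* For the good index $j$, we have $f(w_j)\in[\mu_0^2/2,2]$. The grid of values of $\lambda$ therefore has spacing at most $1/(4T_0)$ and reaches $1$. Some grid value lies in $[1,1+1/(4T_0)]$, and for that value $\varrho\le1/2$. By Lemma 3, some candidate is within $\mu_0$ of $\bar x$.

*Step 2.* On $\mathcal K$ we have $f(v)=1-v^TMv+v^TEv$. The choice of $w^{(0)}$ thus gives
$$\Delta\big(1-\langle w^{(0)},\bar x\rangle^2\big)\le\mu_0^2+6\sigma\le2\mu_0^2.$$
Hence $\mathrm{dist}(w^{(0)},\bar x)\le2\mu_0/\sqrt\Delta\le1/(2T_1)$. Since $\mathcal K$ is symmetric, (2) and Lemma 3 also hold for $-\bar x$. We may therefore assume that $\|w^{(0)}-\bar x\|\le1/(2T_1)$.

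*Step 3.* Suppose that $\rho_t=\|w^{(t)}-\bar x\|\le1/(2T_1)$. Then $\lambda=f(w^{(t)})$ satisfies $|\lambda-1|\le\rho_t^2+3\sigma\le1/2$, so
$$\varrho\le T_1(2\rho_t^2+8\sigma)\le\rho_t+8T_1\sigma\le1/2.$$
Lemma 3 with $\mu=1/2$ yields $\rho_{t+1}\le\rho_t/2+2T_1\sigma\le1/(2T_1)$. Induction completes the proof. ∎

## Appendix B. Proof of Theorem 1 (Recovery Without Initialization)

We use the following chain of nets. For $\delta\le1\le Lr$, put $H=k\log(6Lr/\delta)$. By the volumetric bound and the Lipschitz property, $\mathcal K$ has a $2^{-j}\delta$-net $\mathcal M_j\subseteq\mathcal K$ with
$$|\mathcal M_j|\le2(3\cdot2^jLr/\delta)^k\le e^{(j+1)H}.$$
Let $\pi_jv$ be a nearest point to $v$ in $\mathcal M_j$. For $j\ge1$, the set of links $\mathcal L_j=\{\pi_jv-\pi_{j-1}v:v\in\mathcal K\}$ has at most $e^{(2j+1)H}$ elements, each of norm at most $3\delta2^{-j}$. Every $v\in\mathcal K$ equals $\pi_0v$ plus the sum of its links.

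### A. Proof of Lemma 2

Take $\delta=\epsilon/300$. For $Lr\ge C_\epsilon$, we have $D\le H\le(1+\epsilon/16)D$. By (3) and a union bound,
$$\max_{v\in\mathcal M_0}\langle\zeta,v\rangle\le(1+\epsilon/16)\sqrt{2D}$$
except with probability $e^{-\epsilon D/16}$. Likewise, $\max_{v\in\mathcal L_j}\langle\zeta,v\rangle\le3\delta2^{-j}\sqrt{8jH}$ except with probability $e^{-(2j-1)H}$.

Over $j\ge1$, these thresholds sum to at most $(\epsilon/16)\sqrt{2D}$, and the probabilities sum to at most $2e^{-D}$. Hence $\sup_{v\in\mathcal K}\langle\zeta,v\rangle\le(1+\epsilon/8)\sqrt{2D}$ with the stated probability.

If $w$ is either projection of $t\bar x+\zeta$, comparison with $\bar x$ gives $t\langle w,\bar x\rangle+\langle\zeta,w\rangle\ge t$. This proves the claim. ∎

### B. Auxiliary Results

**Lemma 4.** *Let $H=k\log(6Lr\sqrt{m/k})$, where $Lr\ge1$ and $m\ge\max(k,H)$. Under Assumption 1, condition (2) holds with $\sigma=CK\sqrt{H/m}$, with probability at least $1-e^{-H}$.*

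*Proof.* Take $\delta=\sqrt{k/m}$ and $\mathcal L_0=\mathcal M_0\cup(\mathcal M_0-\bar x)$. Then $|\mathcal L_j|\le e^{2(j+1)H}$ for all $j\ge0$. For fixed $u,v$, Bernstein's inequality [17, Proposition 5.16] gives
$$|u^TEv|\le CK\bar\lambda_1\|u\|\|v\|\big(\sqrt{t/m}+t/m\big)$$
except with probability $2e^{-t}$. Apply this on $\mathcal L_i\times\mathcal L_j$ with $t=3(i+j+2)H$. The last factor is then at most $6(i+j+2)\sqrt{H/m}$. The total failure probability is at most $\sum_{i,j\ge0}2e^{-(i+j+2)H}\le e^{-H}$.

Now expand $u$ and $v-\bar x$ along their chains. The initial terms have norms $1$ and at most $\|v-\bar x\|+\delta$, respectively. Summing the geometrically decaying bounds gives
$$|u^TE(v-\bar x)|\le CK\bar\lambda_1\sqrt{H/m}\,(\|v-\bar x\|+\delta).$$
Finally, $\delta\le\sigma$. ∎

**Lemma 5.** *Let $u$ be uniform on $\mathcal S^{p-1}$ and $\epsilon\in(0,1)$. If $\tau\ge0$ and $\tau^2\le\epsilon p/4$, then $\mathbb P(u_1\ge\tau/\sqrt p)\ge c_\epsilon e^{-(1+\epsilon)\tau^2/2}$.*

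*Proof.* Write $u=g/\|g\|$ with $g$ standard Gaussian. The event holds if $\sum_{i\ge2}g_i^2\le p$ and $g_1\ge\tau/\sqrt{1-\tau^2/p}$. These two events are independent, and the first has probability at least $1/2$. For the second, use $(1-\tau^2/p)^{-1}\le1+\epsilon/3$ and $\mathbb P(g_1\ge x)\ge c_\epsilon e^{-(1+\epsilon/3)x^2/2}$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Condition on $(\xi_i,y_i)_{i\le m}$, and suppose that $\mathcal A$ holds. Let $t_*=(1+\epsilon/4)\sqrt{2D}$, $g_j=(g_{ji})_{i\in\mathcal I}$ and $\xi_{\mathcal I}=(\xi_i)_{i\in\mathcal I}$. Call $j$ *good* if $\langle g_j,\xi_{\mathcal I}\rangle\ge t_*\|g_j\|$.

Apply Lemma 5 with $p=|\mathcal I|$, $\tau=t_*/\sqrt\kappa$ and parameter $\epsilon/4$. Its hypothesis holds because $\tau^2\le4D/\kappa\le\epsilon|\mathcal I|/16$. Since $\|\xi_{\mathcal I}\|^2\ge\kappa p$ and $(1+\epsilon/4)^3\le1+\epsilon$, each index is good with probability at least $c_\epsilon e^{-(1+\epsilon)D/\kappa}$. By independence, a good index exists except with probability $e^{-s}$.

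Condition also on all the weights, and let $j$ be the first good index. Then
$$\frac{q_j}{\|g_j\|}=t\bar x+\zeta,\qquad t\ge t_*,\qquad\zeta=\sum_{i\in\mathcal I}\frac{g_{ji}}{\|g_j\|}z_i.$$
The conditioning does not change the law of the $z_i$, so $\zeta$ satisfies (3). Except with probability $3e^{-\epsilon D/16}$, Lemma 2 gives
$$\langle\mathcal P(q_j),\bar x\rangle\ge1-\frac{1+\epsilon/8}{1+\epsilon/4}\ge\frac\epsilon{10}.$$

For $Lr\ge6$, the quantity $H$ in Lemma 4 satisfies $H/m\le2D/m+\frac k{2m}\log\frac mk$, and $m/k\ge m/D$. Thus $\sigma\le1/(8T_0)$ once $m\ge C_{\epsilon,\Delta,K}D$. Lemmas 1 and 4 now prove Theorem 1.

For Corollary 1(i), take $\kappa=1/((1+\epsilon)\gamma)$. The chi-squared tail bound gives $\mathbb P(\mathcal A)\ge1-e^{-c\epsilon^2m}$.

For (ii), take $\kappa=\frac2{1+\epsilon}\log\frac mD$, so that $\xi_i^2\ge\kappa$ on $\mathcal I$. Each index belongs to $\mathcal I$ with probability at least $c_\epsilon e^{-(1+\epsilon)\kappa/2}=c_\epsilon D/m$. By Chernoff's bound, $|\mathcal I|\ge c_\epsilon D/2$ except with probability $e^{-c_\epsilon D/8}$. This implies $\mathcal A$ when $m/D\ge C_\epsilon$.

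In both cases we finish with $(1+\epsilon)^2\le1+3\epsilon$. ∎

## Appendix C. Proof of Theorem 2 (Spiked Covariance Model)

Throughout this appendix, limits and order symbols hold in probability. Write the $m\times n$ data matrix as $X=\xi\bar x^T+Z$. Here $\xi\sim\mathcal N(0,(1+\beta)I_m)$ is independent of $Z$, whose rows are independent standard Gaussians on $\bar x^\perp$.

**Lemma 6.** *Let $W=W(X)$ be PSD of rank at least two, with $W(XO)=O^TW(X)O$ for all orthogonal $O$. Suppose that, for a constant $\kappa>0$,*
$$n\,\bar x^TW\bar x\ge(\kappa-o(1))\operatorname{tr}W,\qquad D\|W\|=o(\operatorname{tr}W).$$
*Given $X$, draw $N=\lceil e^{sD}\rceil$ independent probes from $\mathcal N(0,W)$, where $s>0$ is fixed. Then some probe satisfies $\langle\mathcal P(q_j),\bar x\rangle\ge1-(s\kappa)^{-1/2}-o(1)$, and likewise for $\mathcal P_G$.*

*Proof.* Write $q_j=W^{1/2}g_j$ and $e=W^{1/2}\bar x/\|W^{1/2}\bar x\|$. Let $J$ maximize $\langle q_j,\bar x\rangle$, or equivalently $\langle g_j,e\rangle$. Then $\tau=\langle g_J,e\rangle=(1+o(1))\sqrt{2sD}$.

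Given $X$, the vector $g_J-\tau e$ is standard Gaussian on $e^\perp$. Gaussian concentration gives
$$\|q_J\|\le\sqrt{\operatorname{tr}W}+(|\tau|+O(1))\|W\|^{1/2}=(1+o(1))\sqrt{\operatorname{tr}W}.$$
Consequently, $\sqrt n\,\langle q_J,\bar x\rangle/\|q_J\|\ge(1-o(1))\sqrt{2s\kappa D}$.

The law of $q_J$ is invariant under orthogonal maps fixing $\bar x$. Its component in $\bar x^\perp$ therefore has a uniform direction. Rescale $q_J$ so that the squared length of this component equals an independent chi-squared variable with $n-1$ degrees of freedom. The result is $t\bar x+\zeta$, where $\zeta$ is standard Gaussian on $\bar x^\perp$ and $t\ge(1-o(1))\sqrt{2s\kappa D}$. Apply Lemma 2 with an arbitrarily small parameter. ∎

It suffices to find $W$ with $1/\kappa<\chi+\epsilon$. Lemma 6 with $s=\chi+\epsilon$ then gives a constant correlation, and Lemmas 1 and 4 give (5).

*The case $a=0$.* Take $W=(V-I)^2$. Up to positive scaling, this gives the probes stated in the theorem. All $m$ singular values of $X$ are $(1+o(1))\sqrt n$, by [17, Corollary 5.35] and $\|\xi\|=O(\sqrt m)$. Thus $\operatorname{tr}W=(1+o(1))n^2/m$ and $\|W\|=(1+o(1))n^2/m^2$. Moreover,
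$$\bar x^TW\bar x\ge\|Z^T\xi\|^2/m^2=(1+o(1))(1+\beta)n/m.$$
Since $D=o(m)$, Lemma 6 applies with $\kappa=1+\beta=1/\chi$.

*The case $a>0$.* Fix $0<b<\min(a,1/\beta)$, and put $\ell=(1+b)(1+a^2/b)$, which exceeds $(1+a)^2$. Define
$$R=(n\ell I-ZZ^T)^{-1},\qquad\tilde R=(n\ell I-XX^T)^{-1},\qquad W=X^T\tilde R^2X.$$

We use the Marchenko–Pastur law and the limit $\|Z\|^2/n\to(1+a)^2$ [18]. They show that $\operatorname{tr}R$ tends to the solution $\mathfrak m$ of $\ell=a^2/\mathfrak m+1/(1-\mathfrak m)$ that vanishes as $\ell\to\infty$, and that $n\operatorname{tr}R^2\to-d\mathfrak m/d\ell$. Explicitly,
$$\operatorname{tr}R\to\frac b{1+b},\qquad n\operatorname{tr}R^2\to\omega:=\frac1{(1+b)^2(a^2/b^2-1)}.$$
Since $\|R\|=O(1/n)$, Chebyshev's inequality conditional on $Z$ gives
$$1-\xi^TR\xi\to\frac{1-\beta b}{1+b}>0,\qquad n\,\xi^TR^2\xi\to(1+\beta)\omega.$$

We have $XX^T=ZZ^T+\xi\xi^T$. Hence, with probability tending to one,
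$$n\ell I-XX^T\succeq(1-\xi^TR\xi)R^{-1}\succ0. \tag{8}$$
It follows that $\|\tilde R\|$ and $\|W\|$ are $O(1/n)$. The Sherman–Morrison formula gives $\tilde R\xi=R\xi/(1-\xi^TR\xi)$, so
$$n\,\bar x^TW\bar x=n\|\tilde R\xi\|^2\to\frac{(1+\beta)(1+b)^2\omega}{(1-\beta b)^2}.$$
The matrix $\tilde R-R$ has rank one and norm $O(1/n)$. Therefore
$$\operatorname{tr}W=n\ell\operatorname{tr}\tilde R^2-\operatorname{tr}\tilde R\to\ell\omega-\frac b{1+b}=(1+b)^2\omega.$$

Since $D=o(n)$, Lemma 6 applies with $1/\kappa=(1-\beta b)^2/(1+\beta)$. This tends to $\chi$ as $b\uparrow\min(a,1/\beta)$. ∎

For later use, if $\beta a<1$, then
$$\|X\|^2\le\big((1+a)^2+o(1)\big)n. \tag{9}$$
For $a>0$, let $b\uparrow a$ in (8). The case $a=0$ was noted above.

## Appendix D. Proof of Theorem 3 (Lower Bound for the Number of Calls)

Put $\delta=\epsilon/8$, $p=n-1$ and $\tau=\sqrt{2(1-\delta)D}$. Write $\mathbb R^n=\mathbb Re_0\oplus\mathbb R^p$.

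### A. Construction and Reduction

A maximal subset of $B_2^k(r)$ with pairwise distances exceeding $\pi/L$ has at least $(Lr/\pi)^k$ points. Choose $N_0=\lceil(Lr/\pi)^k\rceil=e^{(1-o(1))D}$ such points $c_j$. The functions $\phi_j(z)=(\pi/2-L\|z-c_j\|)_+$ have disjoint supports. Given unit vectors $u_j\in\mathbb R^p$, consider the model
$$z\mapsto\cos\phi_j(z)\,e_0+\sin\phi_j(z)\,u_j\quad\text{on the support of }\phi_j,$$
with value $e_0$ elsewhere.

This model is $L$-Lipschitz. If $z,z'$ lie in different supports $i,j$, their images are at distance at most
$$\phi_i(z)+\phi_j(z')=\pi-L\|z-c_i\|-L\|z'-c_j\|\le L\|z-z'\|.$$
Otherwise the distance is at most $|\phi_j(z)-\phi_j(z')|$ for some $j$.

To project $q=(q_0,q')$, the oracle takes the smallest $j$ maximizing $\langle q',u_j\rangle$. It then takes the smallest $\phi\in[0,\pi/2]$ maximizing $q_0\cos\phi+\langle q',u_j\rangle\sin\phi$. It returns the resulting point, with a preimage depending only on $(j,\phi)$. We say that this call *touches* $j$. An evaluation in the support of $\phi_j$ also touches $j$.

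Draw $u_1,\dots,u_{N_0},\bar x$ uniformly from $\mathcal S^{p-1}$, and an index $J$ uniformly, all independently. Let $G_0$ be the model built from the $u_j$. Let $G$ be the same model with $u_J$ replaced by $\bar x$. The instance is $(G,\bar x)$.

We first show that, with probability $1-o(1)$,
$$\max_j\langle q',u_j\rangle\ge\tau\|q'\|/\sqrt p\quad\text{for all }q'\in\mathbb R^p. \tag{10}$$
Take a $p^{-1/2}$-net of $\mathcal S^{p-1}$ of size at most $(3\sqrt p)^p$. This size is $\exp(e^{o(D)})$, because $\log n=o(D)$. Since $\tau^2=o(p)$, Lemma 5 applies. The probability that a given net point has inner product below $(\tau+1)/\sqrt p$ with every $u_j$ is at most
$$\exp\big(-N_0c_\delta e^{-(1+\delta)(\tau+1)^2/2}\big)=\exp\big(-e^{(\delta^2-o(1))D}\big).$$
A union bound proves (10).

Now run the algorithm on the true samples, but answer its calls using $G_0$. This *decoy run* is independent of $J$, so it touches $J$ with probability at most $Q/N_0=o(1)$.

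Let $b_1,\dots,b_{Q+1}$ be the normalized $\mathbb R^p$-components of its projection queries and its output. Replace missing or zero vectors by a fixed unit vector. We will prove that
$$\mathbb P\Big(\max_i|\langle b_i,\bar x\rangle|\ge\tau/\sqrt p\Big)=o(1). \tag{11}$$

This implies the theorem. Indeed, suppose that (10) holds, that $J$ is untouched, and that the event in (11) fails. Then replacing $u_J$ by $\bar x$ changes no answer. By induction, the true run coincides with the decoy run, and $|\langle\hat v,\bar x\rangle|\le\tau/\sqrt p\le2\sqrt{D/n}$.

To prove (11), condition on $G_0$, the algorithm's randomness, and the $e_0$-coordinates of the samples. These are jointly independent of $\bar x$ and the remaining data. The $b_i$ become functions of the remaining data matrix $X\in\mathbb R^{m\times p}$ and the labels.

### B. Proof of (11) for the Spiked Covariance Model

We perturb the spike strength slightly, so that the posterior becomes a truncated Gaussian. Let $\theta=\beta/(1+\beta)$. The rows of $X$ have inverse covariance $I-\theta\bar x\bar x^T$. Put
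$$\Lambda=\frac{p-2}\theta+\frac m{1-\theta}-p^{3/4}.$$
In the *modified model*, replace $\theta$ by an independent variable $\rho\in(0,\theta)$ with density
$$\varpi(\rho)\propto\rho^{p/2-1}(1-\rho)^{-m/2}e^{-\Lambda\rho/2}.$$

Since $\beta a<1$, we have $m\beta^2<p-2$ for large $n$. The function $(p-2)/\rho+m/(1-\rho)$ is then decreasing on $(0,\theta]$, so $(\log\varpi)'\ge p^{3/4}/2$ there. Hence $\theta-\rho$ is stochastically dominated by an exponential variable with mean $2p^{-3/4}$.

Given $\bar x$ and $\rho$, the Kullback–Leibler divergence of the original data law from the modified one is
$$\frac m2(t-1-\log t)\le\frac m4(1+\beta)^2(\theta-\rho)^2,\qquad t=\frac{1-\rho}{1-\theta}.$$
By Pinsker's inequality, the two laws of $(\bar x,X)$ are within $O(\sqrt m\,p^{-3/4})=o(1)$ in total variation. It suffices to prove (11) in the modified model.

There, $v=\sqrt\rho\,\bar x$ has Lebesgue density proportional to $(1-\|v\|^2)^{-m/2}e^{-\Lambda\|v\|^2/2}$ on $\{\|v\|^2<\theta\}$. The likelihood is proportional to $(1-\|v\|^2)^{m/2}e^{\|Xv\|^2/2}$. The posterior density is therefore proportional to
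$$\exp\Big(-\tfrac12v^T(\Lambda I-X^TX)v\Big)\mathbf 1\{\|v\|^2<\theta\}.$$

The bound (9) transfers to the modified model. Since $\theta\Lambda/p\to1+\beta a^2$ and $1+\beta a^2-\theta(1+a)^2=\chi$, with probability $1-o(1)$ we have
$$\theta(\Lambda-\|X\|^2)\ge(1-\delta)\chi p. \tag{12}$$

The Khatri–Šidák inequality [19] states that a symmetric slab and a symmetric convex set are nonnegatively correlated under any centered Gaussian measure. Conditioning on the ball can thus only reduce the tails of $|\langle b_i,v\rangle|$. On (12),
$$\mathbb P\big(|\langle b_i,v\rangle|\ge t\mid X\big)\le2\exp\big(-t^2(\Lambda-\|X\|^2)/2\big).$$

Take $t^2=(1-\delta)\theta\tau^2/p$, and note that $\rho\ge(1-\delta)\theta$ with probability $1-o(1)$. The probability in (11) is at most
$$o(1)+2(Q+1)e^{-(1-\delta)^3\chi D}=o(1).\qquad∎$$

### C. Proof of (11) for Phase Retrieval

We need a bound for weakly dependent signs. It is a standard high-temperature estimate (cf. [16]), and we include a proof.

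**Lemma 7.** *Let $s\in\{\pm1\}^m$ have law proportional to $e^{s^TAs/2}$, where $A$ is symmetric and $\|A\|\le\eta<1/2$. Then $\mathbb Ee^{\langle u,s\rangle}\le\exp\big(\frac{\|u\|^2}{2(1-2\eta)}\big)$ for all $u$.*

*Proof.* Adding $\eta I$ to $A$ does not change the law. Let $B=(A+\eta I)^{1/2}$ and $\Psi(x)=\sum_i\log\cosh x_i$. Gaussian linearization gives
$$\mathbb Ee^{\langle u,s\rangle}\,e^{-\frac{\|u\|^2}{2(1-2\eta)}}\propto\int\exp\Big(\Psi(u+Bg)-\frac{\|g\|^2}2-\frac{\|u\|^2}{2(1-2\eta)}\Big)dg.$$
The function $\Psi(x)-\|x\|^2/2$ is concave, and $\|u+Bg\|^2\le\|u\|^2/(1-2\eta)+\|g\|^2$. The exponent is therefore jointly concave in $(u,g)$. Marginals of log-concave functions are log-concave [20], so the left side is log-concave in $u$. It is also even, and hence is largest at $u=0$. ∎

Let $\xi=X\bar x$, so that $y=|\xi|$ entrywise. Let $X^+$ be the pseudoinverse of $X$. Given $(X,\xi)$, the vector $\bar x-X^+\xi$ has norm at most one and a uniform direction in $\ker X$. The spherical cap bound gives
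$$\mathbb P\Big(\max_i|\langle b_i,\bar x-X^+\xi\rangle|\ge\frac{\delta\tau}{\sqrt p}\Big)\le2(Q+1)e^{-\delta^2\tau^2(p-m)/(2p)}=o(1),$$
because $Q=e^{o(D)}$. Put $h_i=\sqrt p\,(X^+)^Tb_i$. It remains to show that
$$\mathbb P\Big(\max_i|\langle h_i,\xi\rangle|\ge(1-\delta)\tau\Big)=o(1). \tag{13}$$

This event depends only on $(X,\xi)$. By [21], the first $m$ coordinates of a uniform point of $\sqrt p\,\mathcal S^{p-1}$ are within $2(m+3)/(p-m-3)$ of $\mathcal N(0,I_m)$ in total variation. At a cost of $o(1)$, we may thus assume that $\xi\sim\mathcal N(0,XX^T/p)$ given $X$.

Write $\xi=Ys$ with $Y=\mathrm{diag}(y)$. Given $(X,y)$, the signs then have the law in Lemma 7, with
$$A=Y\big(I-p(XX^T)^{-1}\big)Y.$$

Let $\ell=2(1+\delta)\log(m/D)$. The following bounds hold with probability $1-o(1)$ under the original law, and hence under the new one:
$$\|I-p(XX^T)^{-1}\|\le C\sqrt{m/p},\qquad\max_jy_j^2\le3\log m,\qquad\sum_jy_j^2\mathbf 1\{y_j^2>\ell\}=o(D).$$
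The first follows from [17, Corollary 5.35], and the second from a union bound. The third follows from Markov's inequality, since the mean is at most $Cm\sqrt\ell\,e^{-\ell/2}=CD\sqrt\ell\,(m/D)^{-\delta}=o(D)$.

Condition on such a pair $(X,y)$. Then $\|h_i\|\le1+o(1)$, and $\|A\|=o(1)$ because $m\log^2n=o(n)$. By the Cauchy–Schwarz inequality, the coordinates with $y_j^2>\ell$ contribute $o(\tau)$ to $\langle h_i,\xi\rangle$. The other coordinates contribute $\langle u,s\rangle$ for a fixed $u$ with $\|u\|^2\le(1+o(1))\ell$.

Lemma 7 and Chernoff's bound show that the conditional probability in (13) is at most
$$2(Q+1)\exp\Big(-\frac{(1-\delta)^3-o(1)}{1+\delta}\cdot\frac D{2\log(m/D)}\Big).$$
Here $(1-\delta)^3/(1+\delta)\ge1-\epsilon/2$, and $D/\log(m/D)\to\infty$ since $\log n=o(D)$. The bound therefore tends to zero. ∎
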